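# Online Learning and Pricing in Networks of Reusable Resources without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that learns to price $J$ products over $T$ periods, choosing among $X$ price vectors. Customers are served in an acyclic first-come-first-served network with unknown, price-dependent demand and service rates. Jia, Shi and Shen (2022a) obtained regret $\tilde O(J\sqrt{XT})$ when every candidate price keeps the network stable. We remove the stability requirement, assuming that the firm can suspend sales and knows that total demand is $O(J)$ and mean service times are $O(1)$. For networks of fixed depth, we give a batched algorithm with regret $\tilde O(J\sqrt{XT})$ against a capacity-constrained linear program. This rate is minimax optimal, up to logarithms, for a firm that only sets prices. If the firm may also decline requests, the same upper bound holds against the optimal state-dependent policy. If it may not, the minimax regret against that policy is $\tilde\Theta(X^{1/3}T^{2/3})$ on networks of fixed size with bounded service rates. The square-root rate returns once a single revenue-maximizing price is stable, and our algorithm then has regret $\tilde O(\sqrt{JXT})$.

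## 1 Introduction

A cloud provider sells services that occupy a database, a compute node and an application server in turn. It must experiment with prices to learn demand. A provider that does not know demand also does not know which prices overload its servers. Often the price with the highest nominal revenue is one of them.

Jia et al. (2022a) introduced this learning problem and proved a regret bound of $\tilde O(J\sqrt{XT})$. Their algorithms hold one price until the network is close to its steady state, so every candidate price must have a steady state. In that case capacity drops out of the benchmark, and one static price is asymptotically optimal. Without stability, every static price can lose revenue linear in $T$ (Appendix B). The firm must learn a mixture of prices, and overload delays the very observations it needs.

### 1.1 Main Results and Contributions

We assume throughout that sales can be suspended for a period, and that upper bounds on total demand and mean service times are known. The table takes these bounds to be $O(J)$ and $O(1)$, fixes the number of layers $L\ge2$, and omits additive terms polylogarithmic in $T$.

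| Stable prices | Control | Benchmark | Regret | Source |
|---|---|---|---|---|
| all | prices | optimal policy | $\tilde O(J\sqrt{XT})$ | Jia et al. (2022a) |
| one revenue maximizer | prices | optimal policy | $\tilde O(\sqrt{JXT})$ | Theorem 1 |
| none required | prices | capacity LP | $\tilde\Theta(J\sqrt{XT})$ | Theorems 1, 2 |
| none required | prices, admission | optimal policy | $\tilde O(J\sqrt{XT})$ | Theorem 1 |
| none required | prices | optimal policy | $\tilde\Theta(X^{1/3}T^{2/3})$ | Theorem 3 |

The last row treats the network size as constant and also bounds service rates from above.

**Regret without stability.** Theorem 1 holds at all loads, including critical ones, and does not need Markovian routing. On stable instances the pricing-only capacity LP equals the benchmark of Jia et al. (2022a). There our leading term is smaller than theirs by a factor $\sqrt J$.

**A matching lower bound.** Theorem 2 shows that without stability the full factor $J$ is necessary for pricing-only policies. This holds even on instances where the LP is a valid upper bound on every policy.

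**The role of admission control.** Without stability, Theorem 1 either uses the LP benchmark or allows requests to be declined. Theorem 3 shows that some such change is unavoidable: with neither, the optimal exponent of $T$ is $2/3$.

### 1.2 Literature Review

**Learning to price in queues.** Jia et al. (2024) treat one resource with finitely many prices, and Jia et al. (2022b) treat linearly parametrized rates. Chen et al. (2026) obtain near-optimal regret for congestion-dependent pricing in one birth–death queue under a tail stability condition. They also describe an explore–cooling–exploit policy, due to Zheng et al., for one many-server queue. Freund et al. (2023) bound the queueing cost of learning to schedule in stabilizable networks. We know of no earlier regret bound for the network pricing model above with unstable prices.

**Bandits with constraints.** Besbes and Zeevi (2012) and Badanidiyuru et al. (2018) learn mixtures of prices for non-reusable resources. Pacchiano et al. (2021) satisfy unknown constraints in every round by mixing with a safe action, an idea we also use. In these models consumption is observed, and reward earned, at once. Our exploration rule applies the design principle of Kiefer and Wolfowitz (1960) to a set of near-optimal mixtures, in the manner of Dudík et al. (2011). We add a barrier term for spare capacity, which makes the algorithm adapt to an unknown stability margin.

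**Transient analysis.** In place of mixing times we use a pathwise delay bound. Its layer-by-layer recursion follows network calculus (Cruz 1991; Charny and Le Boudec 2000).

## 2 Problem Formulation

There are $I$ resources. Resource $i$ has $c_i$ identical servers and an unlimited first-come-first-served (FCFS) queue. Product $j$ requires a fixed route of resources, and $a_{ji}=1$ if that route contains $i$, with $a_{ji}=0$ otherwise. The network starts empty, and the horizon consists of $T\ge2$ periods of unit length.

At the start of each period the firm posts a price vector $x$ from a set $\mathcal X\subset[0,1]^J$ of size $X$. Requests for the products then arrive as independent Poisson processes with rates $\alpha_j(x)$. A customer who arrives under $x$ needs an independent exponential service time with rate $\mu_i(x)$ at each resource $i$ on her route. She pays $x_j$ on completing the route, provided this happens by time $T$. The firm observes arrivals, service starts and completions. The functions $\alpha_j$ and $\mu_i$ are unknown.

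**Assumption 1.** The resources are divided into $L$ layers, and the layer index increases strictly along every route.

**Assumption 2.** The firm may *close* for a period, turning off all products. It knows numbers $\Lambda,s\ge1$ with $\sum_j\alpha_j(x)\le\Lambda$ and $1/\mu_i(x)\le s$ for all $i$ and $x$.

Let $\lambda_i(x)=\sum_ja_{ji}\alpha_j(x)$. A price is *stable* if $\lambda_i(x)<c_i\mu_i(x)$ for every $i$. We do not assume that any candidate price is stable.

We consider two regimes. Under **pricing only (PO)**, every request is admitted. Under **admission control (AC)**, the firm may decline a request when it arrives. In both, admitted customers are never removed or reordered.

## 3 LP Benchmark and Relaxed Regret

Let $Y^\pi$ be the expected revenue of a nonanticipating policy $\pi$. Let $Y^*$ be its supremum over policies of the same regime that know all rates.

To treat both regimes together, we divide customers into $K$ *streams*.

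| Regime | Stream $k$ | $K$ | Demand $\alpha_k$ | Revenue rate $r_k$ | Flow $\lambda_{ik}$ into $i$ |
|---|---|---|---|---|---|
| PO | $x$ | $X$ | $\sum_j\alpha_j(x)$ | $\sum_jx_j\alpha_j(x)$ | $\lambda_i(x)$ |
| AC | $(x,j)$ | $XJ$ | $\alpha_j(x)$ | $x_j\alpha_j(x)$ | $a_{ji}\alpha_j(x)$ |

For a stream $k$ of price $x$, put $w_{ik}=1/(c_i\mu_i(x))\le s$ and define its load $\rho_{ik}=\lambda_{ik}w_{ik}$.

A *plan* $z\in\mathbb R^K_+$ gives the fraction of time each stream is open. Let $p_x(z)$ be the largest $z_k$ among the streams of price $x$. The set of plans is the polytope $\mathcal Z=\{z\ge0:\sum_xp_x(z)\le1\}$. For $z\in\mathcal Z$,

$$r_k\le\alpha_k,\qquad \sum_k\alpha_k\le X\Lambda,\qquad \sum_k\rho_{ik}\le X\Lambda s,\qquad \sum_k\alpha_kz_k\le\Lambda,\qquad \sum_kz_k\le \frac KX.\tag{1}$$

The *capacity LP* is

$$V=\max\{r\cdot z:\ z\in\mathcal Z,\ \rho_i\cdot z\le1\ \text{ for all } i\}.\tag{2}$$

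Note that $V\le\Lambda$. Fix any optimal solution $z^*$, and let $\gamma=1-\max_i\rho_i\cdot z^*\ge0$ be its spare capacity.

**Definition 1.** The *regret* of $\pi$ is $Y^*-Y^\pi$. Its *relaxed regret* is $TV-Y^\pi$.

**Proposition 1.**

(a) Under AC, $Y^*\le TV$.

(b) Under PO, $Y^*\le T\max_xr_x$. Hence $Y^*\le TV$ whenever $V=\max_xr_x$, and in particular whenever some maximizer of $r_x$ is stable.

(c) Under PO, a policy that leaves $Q$ customers in the network at time $T$, in expectation, earns at most $(T+sQ)V$.

Thus, on a fixed instance, a policy can exceed $TV$ by a linear amount only by leaving linearly many admitted customers unserved.

## 4 Online Learning Algorithm

Throughout, $\beta=\log(6IJX\Lambda T^4)$.

### 4.1 Batches

We use the following theorem of Tijdeman (1980). For every probability vector $p$ on a finite set, there is a sequence whose first $t$ terms contain each element $x$ a number of times within one of $tp_x$, for all $t$.

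A *batch* $(z,n)$ starts from an empty network. For $n$ periods it follows Tijdeman's sequence for the weights $p_x(z)$, with the remaining weight on closing. Requests of a stream $k$ of price $x$ are admitted independently with probability $z_k/p_x(z)$, which is one under PO. The firm then stays closed until the first period boundary at which the network is empty.

The *exposure* $N_k(t)$ is the time in $[0,t]$ during which the price of stream $k$ is posted, multiplied by its admission probability. By linear interpolation,

$$|N_k(t)-tz_k|\le1\qquad\text{for all real } t\in[0,n].\tag{3}$$

Given the past, the admitted customers of stream $k$ form a Poisson process with mean function $\alpha_kN_k(t)$.

### 4.2 Confidence Bounds

Consider a batch in which stream $k$ has total exposure $N_k>0$. Let $R_k$ be the total price of its admitted customers and $A_{ik}$ the number of them served at $i$. Let $W_{ik}$ be their total service time at $i$, divided by $c_i$. Set $\hat w_{ik}=4W_{ik}/A_{ik}$ if $A_{ik}\ge16\beta$, and $\hat w_{ik}=s$ otherwise. Define

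$$r_k^-=\frac{(\sqrt{R_k}-\sqrt\beta)_+^2}{N_k},\qquad \rho_{ik}^+=\frac{(\sqrt{W_{ik}}+\sqrt{\hat w_{ik}\beta})^2}{N_k}.\tag{4}$$

**Proposition 2.** Let $h_k=\beta/N_k$. Given the history before the batch, with probability at least $1-T^{-4}$, for all $i$ and $k$,

$$r_k-4\sqrt{r_kh_k}\le r_k^-\le r_k,\qquad \rho_{ik}\le\rho_{ik}^+\le\rho_{ik}+12\sqrt{\rho_{ik}w_{ik}h_k}+36sh_k.\tag{5}$$

### 4.3 The Pessimistic Center Algorithm

Let $n_0=\lceil10^6s(K+2^L)\beta\rceil$ and $n_m=2^mn_0$. For $m\ge1$, let

$$u_m=\frac{16K\beta}{n_{m-1}},\qquad d_m=16\sqrt{\Lambda u_m},\qquad e_m=48\sqrt{\frac{s(X+2^L)\beta}{n_{m-1}}}+180su_m.$$

Here $d_m$ is a revenue tolerance and $e_m$ is a capacity margin. We have not optimized the constants. The choice of $n_0$ gives $e_m\le0.1\sqrt{n_0/n_{m-1}}$.

**Algorithm 1 (Pessimistic Center).**

*Warm-up Phase.* Run batch $0$ with $z_k^0=1/(2X\Lambda s)$ for all $k$ and length $\lceil4\Lambda sn_0\rceil$.

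*Learning Phase.* For $m=1,2,\dots$, until time $T$:

1. For each stream, compute (4) from the completed batch in which its exposure was largest.
2. Solve $v_m=\max\{r^-\cdot z:\ z\in\mathcal Z,\ \rho_i^+\cdot z\le1-3e_m\ \forall i\}$.
3. Let $(z^m,\sigma_m)$ maximize $\sum_k\log z_k+K\log\sigma$ over
$$\mathcal P_m=\{(z,\sigma):\ z\in\mathcal Z,\ \ \sigma\ge e_m,\ \ \rho_i^+\cdot z\le1-\sigma\ \forall i,\ \ r^-\cdot z\ge v_m-d_m\}.$$
4. Run the batch $(z^m,n_m)$.

Step 3 is well defined. The set $\mathcal P_m$ is compact and convex, and moving a solution of Step 2 slightly toward $z^0$ gives a strictly positive point of it. The algorithm solves $O(\log T)$ convex programs and does not need to know $\gamma$.

## 5 Performance Analysis

### 5.1 Finite-Time Delay Analysis

Define $D(\sigma)=2^L(6X\Lambda s+2s\beta/\sigma)$.

**Proposition 3.** Consider a batch $(z,n)$ with $n\le2T$ and $\max_i\rho_i\cdot z\le1-\sigma$, where $0<\sigma\le1/2$. With probability at least $1-T^{-2}$, every customer leaves within time $D(\sigma)$ of her admission.

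Only the average load is constrained. Each individual price in the batch may overload the network.

The *loss* of a batch is $V$ times the time it occupies before $T$, minus the revenue it collects by $T$.

**Proposition 4.** A batch as in Proposition 3 has expected loss at most $n(V-r\cdot z)+2\Lambda D(\sigma)$, given the history before it.

### 5.2 Regret Upper Bound

**Theorem 1.** Under Assumptions 1 and 2, in either regime and at arbitrary loads, Algorithm 1 satisfies

$$TV-Y^\pi\le C\Big(\sqrt{\Lambda KT\beta}+\Lambda\sqrt{s(X+2^L)T\beta}+E_T\Big),\tag{6}$$

where $E_T=2^LK\Lambda^2s^2\beta^2$ and $C$ is a universal constant. If $\gamma>0$, it also satisfies

$$TV-Y^\pi\le C\Big(\sqrt{\Lambda KT\beta}+E_T/\gamma\Big).\tag{7}$$

Take $\Lambda=O(J)$ and $s=O(1)$. Apart from $E_T$, which is polylogarithmic in $T$, the bound (6) is $\tilde O(J\sqrt{(X+2^L)T})$ in both regimes. By Proposition 1, it bounds the regret on every AC instance, and on every PO instance with $V=\max_xr_x$.

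Under PO with a stable revenue-maximizing price, we may take $z^*$ to be that price alone. Then $\gamma>0$, and (7) bounds the regret by $O(\sqrt{JXT\beta}+E_T/\gamma)$, whatever the loads of the other prices.

If $\Lambda$ and $s$ are unknown, one may use $J\log T$ and $\log T$. For each fixed instance these are valid for all large $T$, and they cost only logarithmic factors.

### 5.3 Regret Lower Bound

**Theorem 2.** There are universal constants $c,C>0$ with the following property. For all $J\ge4$ and $T\ge X$, there are a network with $L\le2$ and a price set of size $X$ such that every PO policy satisfies

$$TV-Y^\pi\ge cJ\sqrt{XT}$$

on some instance with $\Lambda=J$, $s=2$ and $V=\max_xr_x$. If $X\ge C\log T$ and $T\ge CJ^2X$, then also $Y^*-Y^\pi\ge\frac c2J\sqrt{XT}$ on that instance.

### 5.4 Pricing Only against the Optimal Policy

When $V<\max_xr_x$, the optimal PO policy may fill a queue with valuable customers early and flood it with worthless ones later. The early decision then depends on prices that are expensive to test early. This changes the rate of learning.

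**Theorem 3.** Consider the PO regime with $T\ge X\ge3$.

(a) There are a network with two resources and three products, and a price set of size $X$, such that every policy has
$$Y^*-Y^\pi\ge cX^{1/3}T^{2/3}-C\sqrt T$$
on some instance with $\Lambda=3$ and known service rates $1$ and $2$. The constants $c,C>0$ are universal.

(b) Suppose Assumptions 1 and 2 hold and $\mu_i(x)\le s$ for all $i,x$. There is a policy with $Y^*-Y^\pi\le C'X^{1/3}T^{2/3}\log T$, where $C'$ depends only on the network, $\Lambda$ and $s$.

The policy in (b) searches over all price schedules. We do not claim that it is computationally efficient.

## 6 Conclusion

Square-root regret does not require stable prices if the benchmark respects capacity or the firm may decline requests. With neither, the minimax exponent is $2/3$. We leave two questions open: whether the term $2^L$ in (6) can be made polynomial in $L$, and whether the factor $J$ is optimal for the regret under admission control.

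## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $I,J,X,L,K$ | numbers of resources, products, prices, layers and streams |
| $\Lambda,\ s$ | bounds on total demand and mean service time |
| $r_k,\ \rho_{ik}$ | revenue rate of stream $k$, and its load on resource $i$ |
| $V,\ z^*,\ \gamma$ | value, optimal plan and spare capacity of LP (2) |
| $N_k,\ h_k$ | exposure of stream $k$, and $\beta/N_k$ |
| $n_m,\ d_m,\ e_m$ | length, revenue tolerance and capacity margin of batch $m\ge1$ |
| $D(\sigma)$ | delay bound at spare capacity $\sigma$ |

## B Illustrative Example

Take one product and one server of rate $1$. Price $1$ has demand $1/2$, and price $3/4$ has demand $2$. The second price has the higher nominal revenue, but it is unstable. Held fixed, the two prices earn at most $1/2$ and $3/4$ per period. The plan $z=(2/3,1/3)$ has load $1$ and revenue rate $5/6$. By Theorem 1, $Y^*\ge5T/6-o(T)$, so both static prices have linear regret.

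## C Technical Results in Section 3

**Proof of Proposition 1.** Let $t_x$ be the expected number of periods with price $x$. Let $b_{ix}$ be the expected number of completions at $i$ by time $T$ of customers who arrived under $x$. Such completions occur at rate $\mu_i(x)$ per server working on these customers. Hence $b_{ix}/\mu_i(x)$ is the expected server time spent on them, and

$$\sum_x\frac{b_{ix}}{c_i\mu_i(x)}\le T.\tag{8}$$

(a) Let $y_{xj}$ be the expected number of customers of stream $(x,j)$ who pay by $T$. Then $y_{xj}\le\alpha_j(x)t_x$ and $\sum_ja_{ji}y_{xj}\le b_{ix}$. Put $z_{xj}=y_{xj}/(T\alpha_j(x))$, with $0/0=0$. By (8), $z$ is feasible in (2), and its value is $Y^\pi/T$.

(b) We have $Y^\pi\le\sum_xt_xr_x\le T\max_xr_x$. A stable price on its own is a feasible plan.

(c) Each customer who needs resource $i$ has either completed service there or is still in the network. Thus (8) gives $\sum_xt_x\rho_{ix}\le T+sQ$. The plan $z_x=t_x/(T+sQ)$ is feasible, so $Y^\pi\le\sum_xt_xr_x\le(T+sQ)V$. Q.E.D.

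## D Technical Results in Section 4

**Proof of Proposition 2.** Drop the indices and apply Lemma 1 below to $R$, $A$ and $W/w$. Their means are $rN$, $\lambda N$ and $\lambda N$. Except with probability $2K(1+2I)e^{-\beta}\le T^{-4}$, for all streams and resources,

$$|\sqrt R-\sqrt{rN}|\le\sqrt\beta,\qquad|\sqrt A-\sqrt{\lambda N}|\le\sqrt\beta,\qquad|\sqrt W-\sqrt{\rho N}|\le\sqrt{w\beta}.$$

The first inequality gives $(\sqrt{rN}-2\sqrt\beta)_+^2\le r^-N\le rN$, which implies the bounds on $r^-$.

If $A\ge16\beta$, then $|\sqrt{W/w}-\sqrt A|\le2\sqrt\beta\le\sqrt A/2$, so $w\le\hat w\le9w$. Otherwise $\hat w=s\ge w$. In both cases,

$$\rho N\le\rho^+N\le\big(\sqrt{\rho N}+2\sqrt{\hat w\beta}\big)^2=\rho N+4\sqrt{\rho N\hat w\beta}+4\hat w\beta.$$

In the first case, (5) follows from $\hat w\le9w\le9s$. In the second, $\lambda N\le25\beta$, so $\rho N\le25s\beta$ and the last two terms total at most $24s\beta$. Q.E.D.

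**Lemma 1.** Let $\xi$ be compound Poisson with mean $\nu$. Suppose its jumps lie in $[0,1]$ or are exponential with mean one. Then $\mathbb P(|\sqrt\xi-\sqrt\nu|>\sqrt\beta)\le2e^{-\beta}$.

**Proof of Lemma 1.** We may assume $\nu>0$. For all $\theta<1$,
$$\log\mathbb Ee^{\theta\xi}\le\frac{\nu\theta}{1-\theta}.$$
For exponential jumps this is an equality. For bounded jumps, convexity gives the bound $\nu(e^\theta-1)$, and $e^\theta\le1/(1-\theta)$.

For $y>0$, take $\theta=1-\sqrt{\nu/y}$ in Chernoff's inequality. This bounds $\mathbb P(\xi\ge y)$ for $y>\nu$, and $\mathbb P(\xi\le y)$ for $y<\nu$, by $\exp(-(\sqrt y-\sqrt\nu)^2)$. Q.E.D.

## E Technical Results in Section 5

**Proof of Proposition 3.** We first bound the admitted work and then propagate delays through the layers.

**Admitted work.** Let $U_i[a,b]$ be the total service time required at $i$ by customers admitted during $[a,b]$, divided by $c_i$. Take $\theta=\sigma/s$, so that $\theta w_{ik}\le\sigma$. For integers $0\le a<b\le n$, (1) and (3) give

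$$\log\mathbb Ee^{\theta U_i[a,b]}=\sum_k\big(N_k(b)-N_k(a)\big)\frac{\theta\rho_{ik}}{1-\theta w_{ik}}\le\theta\,(b-a+4X\Lambda s).$$

So $U_i[a,b]>b-a+4X\Lambda s+s\beta/\sigma$ has probability at most $e^{-\beta}$. There are at most $4IT^2$ triples $(i,a,b)$. Also, the expected number of service times exceeding $s\beta$ is at most $2I\Lambda Te^{-\beta}$.

Hence, with probability at least $1-T^{-2}$, every service time is at most $s\beta$ and, after rounding endpoints outward,

$$U_i[a,b]\le b-a+B\quad\text{for all } i \text{ and all real } a\le b,\qquad B=2+4X\Lambda s+s\beta/\sigma.\tag{9}$$

**Propagation through the layers.** We work on this event. Suppose every customer finishes all her services in layers below $l$ within time $D_{l-1}$ of admission, where $D_0=0$.

Consider a customer who reaches a resource $i$ of layer $l$ at time $b$ and starts service at $b'>b$. Let $u\le b$ be the start of the maximal interval containing $[b,b')$ on which all $c_i$ servers are busy. Just before $u$ nobody is waiting, so the remaining work at $i$ is at most $c_is\beta$. By FCFS, every other customer served during $[u,b')$ reached $i$ during $[u,b]$, and so was admitted during $[u-D_{l-1},b]$. By (9),

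$$b'-u\le s\beta+(b-u+D_{l-1})+B.$$

Her wait is therefore at most $D_{l-1}+B+s\beta$. Adding her earlier delay and her own service time, we may take $D_l=2D_{l-1}+B+2s\beta$. Thus $D_L\le2^L(B+2s\beta)\le D(\sigma)$. Q.E.D.

**Proof of Proposition 4.** The plan $z$ is feasible in (2), so $V\ge r\cdot z$. A batch starting at or after $T$ has no loss. Let it start at $S<T$, and put $D=D(\sigma)$ and $t=\min\{n,(T-S-D)_+\}$.

Let $\Pi$ be the total price of the customers admitted in the first $t$ time units of the batch. By (1) and (3), $\mathbb E\Pi\ge t\,r\cdot z-X\Lambda$. Also $\mathbb E\Pi^2\le2(\Lambda T)^2$.

On the event of Proposition 3, all these customers pay by $T$, and the batch occupies at most $t+D+1$ time units before $T$. Off that event, the loss is at most $\Lambda T$. By Cauchy–Schwarz, the part of $\mathbb E\Pi$ that comes from outside the event is at most $2\Lambda$. The expected loss is therefore at most

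$$V(t+D+1)+\Lambda/T-t\,r\cdot z+X\Lambda+2\Lambda\le n(V-r\cdot z)+\Lambda(D+X+4).$$

Finally, $X+4\le D$. Q.E.D.

**Proof of Theorem 1.** If the warm-up length $\lceil4\Lambda sn_0\rceil$ is at least $T$, then $TV=O(E_T)$ and we are done. Otherwise, let $M$ be the largest $m$ with $n_m\le2T$. Then $n_M>T$ and $M+1\le\log_2T\le\beta$. For the analysis, let batches $0,\dots,M$ run to completion. The relaxed regret is the sum of their expected losses.

**Loss in the Warm-up Phase.** By (1), $\rho_i\cdot z^0\le1/2$. Proposition 4 bounds the expected loss by $\Lambda\lceil4\Lambda sn_0\rceil+2\Lambda D(1/2)=O(E_T)$.

**Loss in the Learning Phase.** The event that (5) holds in all batches before $m$ is determined when batch $m$ starts. It fails with probability at most $T^{-3}$, and a batch loses at most $\Lambda T$. So failures contribute at most $\Lambda$ in total. On the event, we combine Lemma 2 below with Proposition 4. This gives

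$$TV-Y^\pi\le O(E_T)+\sum_{m=1}^M\left[2n_md_m+4\Lambda n_me_m\mathbf 1\{\gamma<4e_m\}+\frac{4\cdot2^L\Lambda s\beta}{\max\{e_m,\gamma/4\}}\right].\tag{10}$$

The part of $D(\sigma)$ that does not depend on $\sigma$ has been absorbed in $O(E_T)$.

**Total regret.** The $n_m$ grow geometrically and $n_M\le2T$. Therefore

$$\sum_mn_md_m=O\big(\sqrt{\Lambda KT\beta}\big),\qquad\sum_mn_me_m=O\Big(\sqrt{s(X+2^L)T\beta}+sK\beta^2\Big).$$

Moreover, $2^Ls\beta/e_m\le\sqrt{s(X+2^L)\beta n_{m-1}}$. Substituting in (10) proves (6).

Now let $\gamma>0$. Since $n_me_m^2\le n_0$, any batch with $\gamma<4e_m$ has $n_me_m\le4n_0/\gamma$. The last two terms in (10) therefore sum to $O(\beta\Lambda(n_0+2^Ls\beta)/\gamma)=O(E_T/\gamma)$. This proves (7). Q.E.D.

**Lemma 2.** If (5) holds in batches $0,\dots,m-1$, then

$$\max_i\rho_i\cdot z^m\le1-\max\{e_m,\gamma/4\},\qquad V-r\cdot z^m\le2d_m+4\Lambda e_m\mathbf 1\{\gamma<4e_m\}.$$

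**Proof of Lemma 2.** Let $N_k$ be the largest exposure of stream $k$ before batch $m$, and let $h_k=\beta/N_k$. We show by induction on $m$ that

$$\sum_kz_k^*h_k\le u_m,\tag{11}$$

and that (11) implies the claims. After the warm-up, (3) gives $N_k\ge2n_0/X-1\ge n_0/X\ge1$. So (11) holds for $m=1$ by (1).

Assume (11), and drop the subscript $m$ from $u,d,e,v$. By Cauchy–Schwarz and (1),

$$\sum_kz_k^*\sqrt{\alpha_kh_k}\le\sqrt{\Lambda u}.\tag{12}$$

**Step 1: a comparison plan.** We construct $z'$ with

$$z^*/2\le z'\le z^*,\qquad\rho_i^+\cdot z'\le1-\gamma+e\ \ \forall i,\qquad r^-\cdot z'\ge V-d.\tag{13}$$

The first condition ensures $z'\in\mathcal Z$.

Under PO, take $z'=z^*$. By (5), Cauchy–Schwarz and $\rho_i\cdot z^*\le1$,
$$\rho_i^+\cdot z^*\le\rho_i\cdot z^*+12\sqrt{su}+36su\le1-\gamma+e,$$
where we used $K=X$. By (5) and (12), $r^-\cdot z^*\ge V-4\sqrt{\Lambda u}$.

Under AC, we thin each stream by its own relative error. Put $g_k=12\sqrt{h_k/\alpha_k}\le1$ if $\alpha_k\ge144h_k$, and $g_k=0$ otherwise. Recall that $\lambda_{ik}\in\{0,\alpha_k\}$. So the term $12\sqrt{\rho_{ik}w_{ik}h_k}=12w_{ik}\sqrt{\lambda_{ik}h_k}$ equals $g_k\rho_{ik}$ in the first case and is at most $144sh_k$ in the second. Hence
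$$\rho_{ik}^+\le(1+g_k)\rho_{ik}+180sh_k.$$
Take $z_k'=z_k^*/(1+g_k)$. Then $\rho_i^+\cdot z'\le1-\gamma+180su$. By (5) and (12),
$$r^-\cdot z'\ge V-\sum_kz_k^*\alpha_kg_k-4\sqrt{\Lambda u}\ge V-16\sqrt{\Lambda u}.$$

**Step 2: exploration.** Let $\hat z$ attain $v$. By (5), it is feasible in (2) and $v\le V$. First-order optimality of $(z^m,\sigma_m)$ gives

$$\sum_k\frac{z_k}{z_k^m}+K\frac{\sigma}{\sigma_m}\le2K\qquad\text{for all }(z,\sigma)\in\mathcal P_m.\tag{14}$$

The midpoint $z=(z'+\hat z)/2$ satisfies $\rho_i^+\cdot z\le1-e$ and $r^-\cdot z\ge v-d$. So $(z,e)\in\mathcal P_m$. Since $z\ge z^*/4$, (14) yields $\sum_kz_k^*/z_k^m\le8K$.

After batch $m$, the largest exposure of stream $k$ is at least $\max\{1,n_mz_k^m-1\}\ge n_mz_k^m/2$. This proves (11) for $m+1$.

**Step 3: revenue and spare capacity.** By (5), $\rho_i\cdot z^m\le1-\sigma_m$ and $r\cdot z^m\ge v-d$. Also $\sigma_m\ge e$.

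If $\gamma<4e$, then $\sigma_m\ge\gamma/4$. The plan $(1-4e)z'$ is feasible in the program defining $v$, because $(1-4e)(1+e)\le1-3e$. Hence $v\ge V-d-4\Lambda e$.

If $\gamma\ge4e$, then $\rho_i^+\cdot z'\le1-3\gamma/4\le1-3e$, so $v\ge V-d$. Moreover $(z',3\gamma/4)\in\mathcal P_m$, and (14) gives $\sigma_m\ge3\gamma/8$. Q.E.D.

**Proof of Theorem 2.** All resources have one server. Here and in Theorem 3, the price of a product with no demand makes the candidate vectors distinct. The change of measure is the usual one for bandits (Auer et al. 2002).

**Few prices.** Suppose $X<10^7$. Under every price vector, give each of $J-1$ products price $1$, demand $1$ and its own resource of rate $1$. Then $V=J-1=\max_xr_x$.

Departures from each resource are at most $\min\{A,S\}$, where the potential arrivals $A$ and potential services $S$ are independent Poisson$(T)$ variables. By Hölder's inequality,
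$$\mathbb E|A-S|\ge\frac{(\mathbb E(A-S)^2)^{3/2}}{(\mathbb E(A-S)^4)^{1/2}}=\frac{(2T)^{3/2}}{(12T^2+2T)^{1/2}}\ge\frac{\sqrt T}2.$$
Since $\mathbb E\min\{A,S\}=T-\mathbb E|A-S|/2$, the relaxed regret is at least $(J-1)\sqrt T/4$. This suffices because $X$ is bounded.

**The instances for many prices.** Suppose $X\ge10^7$. Put
$$q=\lfloor(J-2)/2\rfloor\ge J/5,\qquad\delta=\tfrac18\sqrt{(X-1)/T},\qquad H=\lfloor\delta T/24\rfloor.$$
Then $H^2\ge128T$ and $H\le T/192$.

Group F consists of $q$ products with route $(1,3)$. Group G consists of $q$ products with route $(2)$. All of them have price $1$. One further product has route $(1)$ and price $0$. Resources $2$ and $3$ have service rate $q/2$. The prices act as follows, and unlisted demands are zero.

- Under $x^0$, each F-product has demand $1$, and $\mu_1=q$.
- Under $x^l$, for $1\le l<X$, each G-product has demand $1$, the free product has demand $1+\delta$, and $\mu_1=1$.

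This defines the null instance. Instance $k\ge1$ differs only in that the free product has demand $1$ under $x^k$. In instance $k$, an equal mixture of $x^0$ and $x^k$ puts load one on every resource. Hence $V=q=\max_xr_x$.

**Choice of $k$.** Among the first $T-H$ periods, let $N_l$ count those with price $x^l$, and let $N_\emptyset$ count the closed ones. Choose $k\ge1$ with $\mathbb E_{\rm null}N_k\le T/(X-1)$. The relative entropy of the null law of these periods with respect to that of instance $k$ is
$$\big((1+\delta)\log(1+\delta)-\delta\big)\,\mathbb E_{\rm null}N_k\le\tfrac12\delta^2\,\mathbb E_{\rm null}N_k\le\tfrac1{128}.$$
Pinsker's inequality gives $\mathbb E_kN_k\le T/(X-1)+T/16\le T/8$. We now work in instance $k$ and suppose, for contradiction, that $qT-Y^\pi<qH/32$.

**A backlog forms.** Since $Y^\pi\le q(T-\mathbb EN_\emptyset)$, we have $\mathbb EN_\emptyset\le H/32$. Resource $3$ limits the expected revenue of group F to $qT/2$. Thus $Y^\pi\le qT/2+q(T-\mathbb EN_0)$, and so $\mathbb EN_0\le T/2+H/32$.

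It follows that $N'=\sum_{l\ne0,k}N_l$ has mean at least $T/4$. Since $N'\le T$, we get $\mathbb P(N'\ge T/8)\ge1/8$.

Use the filtration that reveals a customer's service times on arrival. The work brought to resource $1$ by time $T-H$ is
$$T-H-N_\emptyset+\delta N'+\xi,$$
where $\xi$ is a sum of martingale differences, each of variance at most $4$. The event $\{N'\ge T/8,\ N_\emptyset<H,\ \xi>-H\}$ has probability at least $1/8-1/32-4T/H^2\ge1/16$. On it, $\delta N'\ge3H$, so more than $H$ units of work remain at resource $1$ at time $T-H$.

**The backlog is costly.** On this event, no F-customer arriving after $T-H$ pays. The G-customers arriving after $T-H$ pay at most $qH/2$ in conditional expectation, because resource $2$ has rate $q/2$. Off the event, arrivals after $T-H$ pay at most $qH$ in conditional expectation. Earlier arrivals pay at most $q(T-H)$ in expectation. Hence $Y^\pi\le qT-qH/32$, a contradiction. Since $qH=\Omega(J\sqrt{XT})$, the first claim follows.

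**Regret against the optimal policy.** Under the additional conditions, with $C$ large, we have $X\ge10^7$, $\beta=O(\log T)$ and $\sigma:=\sqrt{\beta/T}\le1/2$. Applying Proposition 4 to the single batch $((1-\sigma)z^*,T)$ gives
$$TV-Y^*=O\big(J\sqrt{T\log T}+J^2X\big).$$
For $C$ large, this is at most $\frac c2J\sqrt{XT}$. Q.E.D.

**Proof of Theorem 3(a).** Products $1$ and $2$ use separate single servers, of rates $1$ and $2$ respectively. Put $\kappa=X-2$ and $\delta=\frac12(\kappa/T)^{1/3}$. The table gives each product's price and demand.

| Price vector | Product 1 | Product 2 |
|---|---|---|
| $x^a$ | price 1, demand 2 | no demand |
| $x^b$ | price 1, demand 1 | price 1, demand $1/2$ |
| $x^l$, $1\le l\le\kappa$ | price 0, demand 1 | price 1, demand $1-\delta$ |

This is instance $0$. In instance $k$, product $2$ has demand $1+\delta$ under $x^k$.

**The optimal revenue.** A single server with arrival process $A$ and potential service process $S$ completes $\min_{t\le T}\{A(t)+S(T)-S(t)\}$ services by $T$. Under a fixed schedule, Doob's inequality shows that replacing $A$ and $S$ by their means changes the expectation by $O(\sqrt T)$.

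In instance $0$, posting $x^b$ throughout therefore earns $3T/2-O(\sqrt T)$. In instance $k$, post $x^a$ for $\lfloor T/2\rfloor$ periods and $x^k$ afterwards. All paying customers of product $1$ then precede the free ones, so this schedule earns $(3+\delta)T/2-O(\sqrt T)$.

**The revenue of any policy.** Let $t_a,t_b,t_l$ be the expected numbers of periods at each price. Let $\varphi$ be the expected number of free customers served by $T$. The expected revenue of product $1$ is at most $T-\varphi$, and also at most $2t_a+t_b$. So for every $\theta\in[0,1]$,
$$Y^\pi\le\theta(T-\varphi)+(1-\theta)(2t_a+t_b)+t_b/2+\sum_l\alpha_2(x^l)t_l.$$
Take $\theta=(1+\delta)/2$ in instance $0$ and $\theta=(1-\delta)/2$ in instance $k$. With expectations taken in the respective instances, the regrets satisfy

$$\mathcal R_0\ge\frac\delta2(T-t_b)+\frac\varphi2-O(\sqrt T),\qquad\mathcal R_k\ge\frac\delta2t_b-O(\sqrt T).\tag{15}$$

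**Early exploration.** Among the first $T_0=\lfloor T/4\rfloor$ periods, let $N_b$ count those with price $x^b$, and let $N$ count those with one of $x^1,\dots,x^\kappa$.

The product-1 arrivals by $T_0$ are dominated by a Poisson$(2T_0)$ variable $A_0$. By FCFS, at most $(A_0-S(T)+S(T_0))_+$ of them remain at time $T$. This quantity has mean $O(\sqrt T)$, because $2T_0\le T-T_0$. Thus $\varphi\ge\mathbb E_0N-O(\sqrt T)$ in instance $0$.

If $\mathbb E_0N\ge\kappa/(8\delta^2)$, then (15) gives $\mathcal R_0\ge\kappa^{1/3}T^{2/3}/4-O(\sqrt T)$.

Otherwise, some $x^k$ is used at most $1/(8\delta^2)$ times in expectation during these periods. Each use contributes relative entropy at most $4\delta^2$. By Pinsker's inequality, the laws of the first $T_0$ periods in instances $0$ and $k$ are within total variation $1/2$. Therefore
$$\mathcal R_0+\mathcal R_k\ge\frac\delta2\big(T_0-\mathbb E_0N_b+\mathbb E_kN_b\big)-O(\sqrt T)\ge\frac{\delta T_0}4-O(\sqrt T).$$
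Both cases give the claim. Q.E.D.

**Proof of Theorem 3(b).** In this proof and in Lemma 3, $C$ denotes constants that depend only on the network, $\Lambda$ and $s$. Put $\Delta_0=\beta X^{1/3}T^{2/3}$, and note that $\beta\le C\log T$. We may assume $\Delta_0\le T$, since regret is at most $\Lambda T$.

**The policy.** Post each price for $n=\lceil(T/X)^{2/3}\rceil$ periods, and then close until the network is empty. Let $\hat\alpha_{xj}$ be the empirical demand rates, clipped to $[0,\Lambda]$. Let $\hat g_{ix}$ be the empirical mean service times, clipped to $[1/s,s]$ and set to $1$ if there are no observations.

A *schedule* $\omega$ specifies a price or closure for each period. Let $t_x^\omega(t)$ be the time for which it posts $x$ during $[0,t]$. In the *nominal realization* of $\omega$, a customer of class $(x,j)$ arrives whenever $\hat\alpha_{xj}t_x^\omega(t)$ first reaches a positive integer. Her service times are exactly $\hat g_{ix}$. Let $F(\omega)$ be the revenue of this realization by time $T$, with ties broken by a fixed rule. In the remaining periods, the policy follows a schedule $\hat\omega$ that maximizes $F$.

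**Regular realizations.** Call a realization of arrivals and positive service times *$\Delta$-regular for $\omega$* if two conditions hold.

(i) The cumulative class arrivals satisfy $\sum_{x,j}|A_{xj}(t)-\hat\alpha_{xj}t_x^\omega(t)|\le\Delta$ for all $t\le T$.

(ii) At each resource $i$, list in FCFS order the customers who reach it by $T$. Each has service time at most $\Delta$. For every initial segment of the list, the total service time is within $\Delta$ of the sum of the corresponding $\hat g_{ix}$.

The nominal realization is $(XJ+s)$-regular, and $XJ+s\le C\Delta_0$.

**One event for all policies.** Generate the arrivals of class $(x,j)$ from a Poisson process $\Pi_{xj}$ whose clock runs while $x$ is posted. Give the successive price-$x$ customers at resource $i$ the terms of one i.i.d. service sequence. We use the same processes and sequences for every policy.

By Bernstein's inequality and a union bound, the following hold on an event $\mathcal E$ of probability at least $1-T^{-2}$.

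- For all $x,j$ and $u\le T$, $|\Pi_{xj}(u)-\alpha_j(x)u|\le C\beta(\sqrt u+1)$. Since $\beta\sqrt{XT}\le\Delta_0\le T$, every policy then admits at most $CT$ customers.
- For every $a$ up to that number, the $a$-th term of each service sequence is at most $C\beta$. The sum of its first $a$ terms is within $C\beta\sqrt a$ of $a/\mu_i(x)$.

On $\mathcal E$,

$$|\hat\alpha_{xj}-\alpha_j(x)|\le\frac{C\beta}{\sqrt n},\qquad\lambda_i(x)\Big|\hat g_{ix}-\frac1{\mu_i(x)}\Big|\le\frac{C\beta}{\sqrt n}.\tag{16}$$

For the second bound, suppose first that $\lambda_i(x)$ exceeds a large constant times $\beta/\sqrt n$. Then there are at least $\lambda_i(x)n/2$ observations, and the bound follows from the second property of $\mathcal E$. Otherwise it follows from $|\hat g_{ix}-1/\mu_i(x)|\le s$.

Now consider any policy on $\mathcal E$, with realized schedule $\omega$ and $t_x=t_x^\omega(T)$. By (16) and $\sum_x\sqrt{t_x}\le\sqrt{XT}$, the error in (i) is at most $C\beta(\sqrt{XT}+T/\sqrt n)\le C\Delta_0$.

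A segment in (ii) contains $a_x\le\lambda_i(x)t_x+C\beta(\sqrt{t_x}+1)$ customers of price $x$, and $\sum_xa_x\le CT$. Its error is at most
$$\sum_x\Big(C\beta\sqrt{a_x}+a_x\big|\hat g_{ix}-1/\mu_i(x)\big|\Big)\le C\beta\big(\sqrt{XT}+T/\sqrt n\big)\le C\Delta_0.$$
So every policy produces a realization that is $C\Delta_0$-regular for its own schedule.

**Comparison.** On $\mathcal E$, exploration admits at most $C\Delta_0$ customers, whose total service time is at most $C\Delta_0$. Some server works whenever the network is nonempty, so exploration and draining take at most $C\Delta_0$ periods. Our schedule thus differs from $\hat\omega$ in at most $C\Delta_0$ periods, and our realization is $C\Delta_0$-regular for $\hat\omega$.

By Lemma 3, on $\mathcal E$ any policy earns at most $F(\hat\omega)+C\Delta_0$, while ours earns at least $F(\hat\omega)-C\Delta_0$. Any policy's revenue is at most $\sum_{x,j}\Pi_{xj}(T)$, which has second moment at most $CX^2T^2$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $CX\le C\Delta_0$. Q.E.D.

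**Lemma 3.** For $\Delta\ge1$, two realizations that are $\Delta$-regular for the same schedule have revenues within $C\Delta$ of each other.

**Proof of Lemma 3.** Primes mark the second realization. Write $\approx$ for equality up to $C\Delta$, uniformly in $t\le T$, with the $\ell_1$ norm for vectors. Let $A_i(t)$ and $O_i(t)$ be the vectors of cumulative arrivals and departures at resource $i$, indexed by class. We prove $O_i\approx O_i'$ by induction on the layer of $i$.

Each nonzero coordinate of $A_i$ counts external arrivals or departures from a lower layer. By (i) and the induction hypothesis, $A_i\approx A_i'$. Also $A_i(t-)\approx A_i(t)$, and likewise for $A_i'$. Indeed, external jumps are at most $2\Delta$ by (i), and at most $c_{i'}$ customers leave a resource $i'$ at once.

Let $U(t)$ be the work that has reached $i$ by time $t$, and $P(t)$ the work processed. By (ii), $U\approx U'$. For every $u\le t$,
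$$P(t)\le U(u-)+c_i(t-u).$$
Equality holds up to $c_i\Delta$ when $u$ is the start of the current period with all servers busy, or when $u=t$ if a server is idle. Taking the infimum over $u$ gives $P\approx P'$.

The customers who have started service by $t$ form an initial segment of the FCFS order. Let $S$ be its vector of class counts, and let $\hat g$ assign weight $\hat g_{ix}$ to class $(x,j)$. By (ii), $\hat g\cdot S\approx P(t)\approx P'(t)\approx\hat g\cdot S'$.

For some $\tau\le t$ we have $A_i(\tau-)\le S\le A_i(\tau)$, so $S\approx A_i(\tau)$. Similarly, $S'\approx A_i'(\tau')\approx A_i(\tau')$ for some $\tau'\le t$. The vectors $A_i(\tau)$ and $A_i(\tau')$ are ordered coordinatewise, and all weights lie in $[1/s,s]$. Hence
$$\|A_i(\tau)-A_i(\tau')\|_1\le s\,\big|\hat g\cdot(A_i(\tau)-A_i(\tau'))\big|\le C\Delta.$$
Thus $S\approx S'$. At most $c_i$ customers are in service, so $O_i\approx O_i'$, which completes the induction.

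Revenue is a sum of departure counts from the last resource of each route, with weights in $[0,1]$. The claim follows. Q.E.D.
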